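# Leadership in Congestion Games: A Short Proof of Hardness for Two-Resource Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the computation of *optimistic Stackelberg equilibria* in congestion games whose followers play a pure Nash equilibrium. Marchesi, Castiglioni, and Gatti proved that this problem is NP-hard, and outside Poly-APX unless P = NP, already for symmetric games with monotonic costs and two resources per action. We give a shorter proof of their theorem, with no variable or clause gadgets. The game is played on an arbitrary graph plus one isolated edge, and the leader can keep that edge to herself exactly when the graph has a small dominating set. We also simplify their two results on singleton games with classes of followers. For pure commitments and a fixed number of classes, we obtain a polynomial-time algorithm with a smaller exponent. For mixed commitments and monotonic costs, we prove NP-hardness with two classes instead of four.

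## 1 Introduction

In a Stackelberg game, a *leader* announces a possibly randomized strategy, and the *followers* respond to it [Conitzer and Sandholm, 2006; von Stengel and Zamir, 2010]. We study the case in which the underlying game is a *congestion game* (CG) and the response is a pure *Nash equilibrium* (NE). An *optimistic Stackelberg equilibrium* (OSE) consists of a commitment and a response that together minimize the leader's cost.

An OSE can be computed efficiently if players are symmetric, costs are monotonic, and each action is a single resource [Marchesi *et al.*, 2018]. The main theorem of Marchesi *et al.* [2019, Theorems 1 and 2] says that a second resource per action makes the problem NP-hard, even to approximate within a polynomial factor. Their proof, the only one we know of, encodes 3SAT using four cost functions and three families of actions, and it examines deviations family by family. The same work treats singleton games with several classes of followers, giving an algorithm for pure commitments and a four-class hardness result for mixed ones.

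### Original Contributions

We prove the main theorem at full strength by letting the followers play directly on a graph. Vertices are resources, edges are actions, and every vertex of the graph has the same cost function, $\min\{x,2\}$. A follower pays at most $3$ precisely when one of her endpoints is used by no other follower. This condition already expresses DOMINATING SET, and it leaves only one kind of profitable deviation to exclude. One argument gives both NP-hardness and inapproximability, for mixed and for pure commitments.

We then turn to singleton games with $n$ players, $r$ resources, and $T$ classes. For pure commitments, we remove all cost parameters from the dynamic programming table, which lowers the running time from $O(n^{6T}r^{4T+2})$ to $O(Tn^{3T}r^{T+2})$. For mixed commitments and monotonic costs, we shorten the known reduction so that it needs only two classes.

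Complete proofs are in Appendix A. The only outside results they use are the NP-completeness of DOMINATING SET and of PARTITION with a cardinality constraint.

## 2 Related works

The closest work is that of Marchesi *et al.* [2019], and we borrow two devices from it. The first is an action that is almost free for the leader alone and that caps the cost any follower accepts elsewhere. It appears earlier in Castiglioni *et al.* [2018]. The second, used only in Theorem 3, is a resource on which two competing classes tie the leader's probability to an input number.

The graph-theoretic fact behind our main reduction is classical. A largest spanning star forest of a graph $(V,E)$ has $|V|-\gamma$ edges, where $\gamma$ is the size of a smallest dominating set; see Nieminen [1974] and Chen *et al.* [2013]. We prove the form of it that we need. Our way of selecting an NE amounts to minimizing the potential of Rosenthal [1973] over a restricted set of profiles.

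Bilò *et al.* [2024] use matchings to minimize this potential in polynomial time in symmetric CGs with monotonic costs and two-resource actions. Thus, in the games of our main theorem, finding *some* NE is easy. Finally, dynamic programming over the resources of a singleton CG goes back to Ieong *et al.* [2005].

## 3 Preliminaries

We use the model of Marchesi *et al.* [2019]. A *Stackelberg congestion game* (SCG) has $n$ players, namely a leader $\ell$ and a set $F$ of followers, and a set $R$ of $r$ resources. Each player $p$ has an explicitly listed set $A_p$ of actions, which are non-empty subsets of $R$. When $x$ players use resource $i$, it costs the leader $c_{i,\ell}(x)\in\mathbb{Q}$ and a follower $c_{i,f}(x)\in\mathbb{Q}$. Both values are $0$ for $x=0$.

Let $\sigma_\ell$ be a probability distribution on $A_\ell$, and let $\sigma_\ell(i)$ be the probability that the leader's action contains $i$. Let $a=(a_p)_{p\in F}$ be a profile of followers' actions, and let $\nu_i$ count the followers using $i$ in it. Follower $p$ pays $\sum_{i\in a_p}c^{\sigma_\ell}_{i,f}(\nu_i)$, where

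$$c^{\sigma_\ell}_{i,f}(x)=(1-\sigma_\ell(i))\,c_{i,f}(x)+\sigma_\ell(i)\,c_{i,f}(x+1).$$

The leader pays $\sum_{i\in R}\sigma_\ell(i)\,c_{i,\ell}(\nu_i+1)$.

We call $(\sigma_\ell,a)$ *feasible* if $a$ is an NE for $\sigma_\ell$, *i.e.*, if no follower can lower her cost by changing only her own action. An OSE is a feasible pair of least leader's cost. A commitment is *pure* if it puts probability $1$ on one action. The problem is in Poly-APX if some polynomial-time algorithm returns a feasible pair whose leader's cost is optimal up to a factor polynomial in the input size.

Costs are *monotonic* if all cost functions are non-decreasing. A game is *symmetric* if all players, the leader included, have the same action set. In a *Stackelberg singleton congestion game* (SSCG), each action is one resource. A game is *$\mathcal T$-class*, with $\mathcal T=\{1,\dots,T\}$, if the followers form $T$ non-empty classes and the $n_t$ members of class $t$ have a common action set $A_t$. We write $\nu_{t,i}$ for the number of them using resource $i$.

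## 4 Complexity Results on SCG

The following statement contains Theorems 1 and 2 of Marchesi *et al.* [2019].

**Theorem 1.** *In symmetric SCGs with monotonic costs and exactly two resources per action, finding an OSE is NP-hard, and it is not in Poly-APX unless P = NP. This holds even if the leader and the followers have the same cost functions, and for both mixed and pure commitments.*

Given a graph $G=(V,E)$ and an integer $k$, we let $|V|-k$ followers choose edges. The leader wants to be alone on one additional edge, which any follower can join for a cost of at most $3$. The followers stay away only if each of them has a vertex of $G$ to herself. The other $k$ vertices then form a dominating set.

The same proof gives Theorem 3 of that work.

**Corollary 1.1.** *Both conclusions of Theorem 1 hold for SCGs with monotonic costs in which the leader has one singleton action and the followers share a set of actions of cardinality at most two.*

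## 5 Complexity Results on $\mathcal T$-class SSCG

We begin with pure commitments. The recursion of Marchesi *et al.* [2019] tracks, for each class, the largest cost paid and the cheapest deviation. Instead, we guess at the outset the most expensive resource used by each class, together with its congestion. The NE conditions can then be tested one resource at a time.

**Theorem 2.** *In a $\mathcal T$-class singleton CG without a leader and with arbitrary costs $c_i$, an NE minimizing a given objective $\sum_{i\in R}g_i(\nu_i)$ can be found with $O(Tn^{3T}r^{T+1})$ arithmetic operations. In a $\mathcal T$-class SSCG restricted to pure commitments, an OSE can be found with $O(Tn^{3T}r^{T+2})$ operations.*

These objectives include the two named by Marchesi *et al.* [2019]: the social cost, with $g_i(x)=x\,c_i(x)$, and the cost of one given resource.

For mixed commitments, their reduction spends two auxiliary classes and three resources on keeping the first class in place and limiting the probability that the leader can distribute. We show that one resource, shared by the leader and the first class, does both jobs.

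**Theorem 3.** *For every fixed $T\ge2$, finding an OSE in $\mathcal T$-class SSCGs with monotonic costs and mixed commitments is NP-hard.*

## 6 Discussion and Future Works

Theorem 1 shows that the hardness of two-resource actions comes from the graph that the actions form. Apart from the leader's edge, all resources can be identical, with costs $1$ and $2$.

For $T=2$, the games in the proof of Theorem 3 have only two distinct action sets, since the leader's set equals that of the first class. With only one action set, singleton games with monotonic costs are solvable in polynomial time [Marchesi *et al.*, 2018]. Our reduction starts from a number problem, so it proves only weak NP-hardness. We leave open whether a fixed number of classes with monotonic costs admits a pseudo-polynomial algorithm.

## A Omitted Proofs

Theorem 1 uses the following NP-complete problem [Garey and Johnson, 1979, GT2].

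**Definition 1** (DOMINATING SET). *Given a graph $G=(V,E)$ and an integer $1\le k<|V|$, is there a set $D$ of $k$ vertices such that every vertex outside $D$ has a neighbor in $D$?*

Supersets of dominating sets are dominating, so "exactly $k$" and "at most $k$" give the same problem.

**Proof of Theorem 1.**

*Mapping.* Given $(G,k)$, let $\epsilon=2^{-|V|}$ and add an edge $e^*=\{w,w'\}$ on two new vertices. The game has:

- $|V|-k$ followers;
- resources $V\cup\{w,w'\}$;
- the action set $E\cup\{e^*\}$ for every player.

All players have the following monotonic costs.

| $x$ | $c_v$ for $v\in V$ | $c_w=c_{w'}$ |
|:-:|:-:|:-:|
| $1$ | $1$ | $\epsilon/2$ |
| $\ge2$ | $2$ | $3/2$ |

Thus $e^*$ costs $\epsilon$ to a sole user and $3$ when shared, while every edge of $G$ costs at least $2$. A vertex is *private* to a follower if she is the only follower using it. A followers' profile is *good* if every follower plays an edge of $G$ and has a private endpoint.

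We show that the leader can achieve cost $\epsilon$ if $(G,k)$ is a yes-instance, and that she can achieve a cost below $2$ only if it is one.

*If.* Let $D$ be a dominating set of size $k$. Assign one follower to each vertex outside $D$, and let her play an edge from that vertex to $D$. This profile is good. Among all good profiles, choose one, $a$, that uses the most vertices, and let the leader play $e^*$. She pays $\epsilon$, and each follower pays $2$ or $3$.

Joining $e^*$ costs $3$. Hence a profitable deviation must take a follower with exactly one private endpoint to an edge of $G$ that no other follower touches. The new profile would be good and would use one more vertex, against the choice of $a$. So $a$ is an NE.

*Only if.* Take a feasible pair $(\sigma_\ell,a)$, with $\sigma_\ell$ possibly mixed, in which the leader pays less than $2$. No follower plays $e^*$, since otherwise every action would cost the leader at least $2$. Each follower could move to $e^*$ and pay at most $3$, whereas a follower with no private endpoint pays $4$. So $a$ is good.

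Choose a private endpoint $v_p$ for each follower $p$. These $|V|-k$ vertices are distinct; let $D$ be the other $k$ vertices of $G$. The second endpoint of $p$'s edge differs from $v_p$ and is private to no other follower, so it lies in $D$. Hence every $v_p$ has a neighbor in $D$, and $D$ is dominating.

The cost of an OSE is therefore at most $2^{-|V|}$ on yes-instances and at least $2$ on no-instances, whether or not mixed commitments are allowed. The game is built in time polynomial in $|V|$. So, for large $|V|$, any polynomial-factor approximation returns a cost below $2$ exactly on the yes-instances. ∎

**Remark 1.** Little work is delegated to DOMINATING SET. Its textbook reduction from 3SAT takes a triangle $u,\bar u,u'$ for each variable $u$ and joins a vertex for each clause to its literals, with $k$ the number of variables. The true literals of a satisfying assignment dominate this graph. Conversely, a dominating set of size $k$ consists of one vertex per triangle, because it dominates each $u'$. Its literals are thus consistent and meet every clause.

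**Proof of Corollary 1.1.** Merge $w$ and $w'$ into one resource, of cost $\epsilon$ for one user and $3$ for more, and make $e^*$ the leader's only action. The cost of $e^*$ is unchanged, so the proof of Theorem 1 applies as written. ∎

**Proof of Theorem 2.** A *guess* specifies, for each class $t$, a resource $h_t\in A_t$ and an integer $\lambda_t\in\{1,\dots,n\}$. Put $\theta_t=c_{h_t}(\lambda_t)$ and $\theta'_t=c_{h_t}(\lambda_t+1)$. A profile *fits* the guess if, for each class $t$, we have $\nu_{h_t}=\lambda_t$ and every $i\in A_t\setminus\{h_t\}$ satisfies

$$c_i(\nu_i+1)\ge\theta_t,\qquad\text{and}\qquad c_i(\nu_i)\le\min\{\theta_t,\theta'_t\}\ \text{ whenever }\nu_{t,i}>0.$$

Every NE fits some guess: let $h_t$ be a most expensive resource used by class $t$, and let $\lambda_t=\nu_{h_t}$.

Conversely, every fitting profile is an NE. A player of class $t$ pays at most $\theta_t$, and moving to a resource other than $h_t$ costs at least $\theta_t$. If she is not on $h_t$, she also pays at most $\theta'_t$, which is the cost of moving there.

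Fix a guess and let $R=\{1,\dots,r\}$. The conditions on resource $i$ involve only the vector $(\nu_{t,i})_{t\in\mathcal T}$. Let $Q_i$ be the set of vectors that satisfy them and have a zero entry for each class that cannot use $i$. For integer vectors $0\le B\le(n_1,\dots,n_T)$, compute

$$\mathcal O(i,B)=\min_{q\in Q_i,\ q\le B}\Big\{\mathcal O(i-1,B-q)+g_i\Big(\sum_t q_t\Big)\Big\},$$

starting from $\mathcal O(0,0)=0$ and $\mathcal O(0,B)=\infty$ for $B\ne0$. An empty minimum is $\infty$. Then $\mathcal O(r,(n_1,\dots,n_T))$ is the least objective value of a fitting profile. Backtracking in the table of the best guess gives an optimal NE.

There are at most $(nr)^T$ guesses. Each table has $O(rn^T)$ entries, and each entry takes $O(Tn^T)$ operations, which gives the first bound.

For the second bound, run the algorithm once for each pure commitment $j\in A_\ell$, using the costs $c^{\sigma_\ell}_{i,f}$. Take $g_j(x)=c_{j,\ell}(x+1)$ and $g_i=0$ for $i\ne j$. ∎

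Theorem 3 uses the next problem, which is NP-complete already for $K=m/2$ [Garey and Johnson, 1979, SP12].

**Definition 2** ($K$-PARTITION). *Given positive integers $s_1,\dots,s_m$ with sum $2X$ and an integer $1\le K\le m/2$, is there a set $I\subseteq[m]=\{1,\dots,m\}$ with $|I|=K$ and $\sum_{i\in I}s_i=X$?*

**Proof of Theorem 3.** It suffices to treat $T=2$, since each further class can be one follower confined to a new resource. We may assume $s_i<X$ for all $i$, since otherwise only $\{i\}$ and its complement need to be tested.

*Mapping.* Put

$$\beta=\frac1{K+1},\qquad \pi_i=\frac{\beta s_i}{X},\qquad d_i=\frac1{\pi_i},\qquad M=1+\max_i d_i,\qquad b_i=d_i+d_i(M-d_i).$$

Then $K+1<d_i<M<b_i$, and a solution is a set $I$ of size $K$ with $\sum_{i\in I}\pi_i=\beta$. The game has:

- resources $[m]\cup\{y,z\}$;
- $K$ followers of class 1 and $2m$ followers of class 2;
- action sets $A_\ell=A_1=[m]\cup\{y\}$ and $A_2=[m]\cup\{z\}$.

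The costs, for $i\in[m]$, are as follows. They are monotonic and have polynomial bit length.

| $x$ | $c_{i,f}$ | $c_{y,f}$ | $c_{z,f}=c_{z,\ell}$ | $c_{i,\ell}$ | $c_{y,\ell}$ |
|:-:|:-:|:-:|:-:|:-:|:-:|
| $1$ | $0$ | $0$ | $M$ | $d_i-1$ | $0$ |
| $2$ | $d_i$ | $1/(1-\beta)$ | $M$ | $d_i-1$ | $K$ |
| $\ge3$ | $b_i$ | $1/(1-\beta)$ | $M$ | $d_i-1$ | $K$ |

Writing $\alpha_j=\sigma_\ell(j)$, we have

$$c^{\sigma_\ell}_{i,f}(1)=\frac{\alpha_i}{\pi_i},\qquad c^{\sigma_\ell}_{i,f}(2)=d_i+\frac{\alpha_i}{\pi_i}(M-d_i),\qquad c^{\sigma_\ell}_{y,f}(1)=\frac{\alpha_y}{1-\beta}.\tag{1}$$

We show that the leader can achieve a cost of at most $K-\beta$ if and only if a solution exists.

*If.* Given a solution $I$, set $\alpha_i=\pi_i$ for $i\in I$ and $\alpha_y=1-\beta$. Put one follower of class 1 on each $i\in I$. Put two followers of class 2 on each $i\in[m]\setminus I$, and the other $2K$ on $z$.

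By (1), followers of class 1 pay $1$ and followers of class 2 pay at most $M$. Moving to $y$, which only class 1 can do, costs $1$. Every other move costs at least $M$. So the profile is an NE, and the leader pays $\sum_{i\in I}\pi_i(d_i-1)=K-\beta$.

*Only if.* Take a feasible pair in which the leader pays at most $K-\beta$. No follower uses $y$, since otherwise every action would cost the leader at least $K$. A follower of class 1 could move to $y$ for at most $1/(1-\beta)\le2$, which is less than every $d_i$. So she is the only follower on her resource. Let $I\subseteq[m]$ be the set of the $K$ resources used by class 1.

Some follower of class 2 pays at least $M$, because either one of them uses $z$, or three of them share one of the $m-K$ resources in $[m]\setminus I$. She does not gain by moving to $i\in I$, so (1) gives $\alpha_i\ge\pi_i$ for all $i\in I$.

Followers of class 1 therefore pay at least $1$. They do not gain by moving to $y$, so $\alpha_y\ge1-\beta$, and hence $\sum_{i\in I}\pi_i\le\beta$. On the other hand, the bound on the leader's cost gives

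$$K-\beta\ \ge\ \sum_{i\in I}\alpha_i(d_i-1)\ \ge\ K-\sum_{i\in I}\pi_i.$$

Thus $\sum_{i\in I}\pi_i=\beta$, and $I$ is a solution. ∎
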